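\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\law}{\mathcal{L}}
\DeclareMathOperator{\Attn}{Attn}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\En}{En}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Score-Evaluation Barriers for Fully Adaptive Attention Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many decoders for long-context Transformers keep an index of the key-value (KV) cache and use it to choose which query--key scores to evaluate. Haris and Onak showed that a non-adaptive decoder must evaluate $\Omega(n)$ scores on a cache of $n$ tokens. We prove unconditional lower bounds for fully adaptive decoders. Our decoder has unlimited computation, and it accesses the keys only through an arbitrary $S$-bit index and $t$ adaptively chosen exact scores of the current query. In dimension $d\ge C\log^2 n$, approximating attention in the worst case requires $t=\Omega(n)$ or $S=\Omega(nd/\log n)$. For independent Gaussian keys, a random query direction and $d\ge\ln^{10}n$, we determine the tradeoff exactly: with a constant number $b$ of index bits per coordinate and $n^\alpha$ scores, the optimal probability of finding the top-scoring key tends to $\min\{1,b/\log_4(1/\alpha)\}$. Quantizing the keys and reranking one shortlist attains this value, so neither adaptivity nor joint encoding of the keys improves it. For random values and queries above a critical norm, the same exponent $\alpha=4^{-b}$ governs approximating attention with vanishing error and failure probability. The main tool is a round elimination lemma that loses nothing, and so can be applied once for every score evaluated.
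\end{abstract}

\section{Introduction}
To generate a token, an attention head compares a query with the keys of all earlier tokens. Both storing these keys and comparing with them become expensive as the context grows. Haris and Onak \cite{HO} proved a barrier for each cost. A streaming algorithm needs $\Omega(nd)$ bits of memory when $d=\Omega(\log n)$, and an algorithm that fixes in advance which scores to evaluate needs $\Omega(n)$ of them.

Retrieval-based decoders escape both theorems. They leave the cache in slow storage and keep a smaller index, such as quantized keys, page summaries, hash tables or a proximity graph \cite{Quest,MagicPIG,RA}. The index directs them to a few tokens, whose scores they then evaluate exactly. In a graph search, each score also determines where to look next. Haris and Onak point to adaptivity, through nearest neighbor search \cite{Haris}, as the way around their time lower bound. We therefore ask:
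\begin{center}
\textit{How many scores must a decoder evaluate if it has an arbitrary index\\ and chooses each evaluation after seeing all the previous ones?}
\end{center}

We show that in the worst case, for $d\ge C\log^2 n$, it must evaluate a constant fraction of the scores unless its index has $\Omega(nd/\log n)$ bits. Haris and Onak also asked whether distributional assumptions permit sublinear space. For the Gaussian model in dimension $d\ge\ln^{10}n$, we find the exact exponent of the tradeoff between index size and score evaluations.

\subsection{Related Work}
\paragraph{The cost of attention}
For embeddings of bounded norm, the space complexity of streaming attention is now nearly determined \cite{BalanceKV,Chen,LAK}. In those works the algorithm cannot return to the cache. Lower bounds on running time come from fine-grained reductions \cite{Keles,AS}, recently extended to decoding after the cache has been preprocessed \cite{Haverbeck}. They apply to general algorithms but are conditional. Zharkov, Singal, Padaki and Andoni \cite{ZSPA} treat vector search as an oracle and bound the number of keys to retrieve. Our bounds concern the cost of the search itself.

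\paragraph{Data structures with an index}
Read-only input together with $S$ additional bits is known as a \emph{systematic} data structure. The known lower bounds are essentially bounds on the product $S\cdot t$ \cite{Yao,GM,CDGS,CKL,GHLPY}. When $d$ is polylogarithmic and $S$ is within a polylogarithmic factor of the input size, bounds of this form certify only polylogarithmically many probes. For function inversion with unrestricted probes, substantial improvements would imply new circuit lower bounds \cite{CK}. We go past product tradeoffs by using the fact that a probe returns a score. For nearest neighbor search, polynomial lower bounds are known in the list-of-points model \cite{ALRW}, where the candidates are fixed before any distance is evaluated. Adaptive lower bounds are known in black-box metric spaces \cite{KL}, where the algorithm does not see the coordinates of the query.

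\paragraph{Compression for similarity search}
Ingber, Courtade and Weissman \cite{ICW} determined the rate and error exponent for similarity queries to an individually compressed Gaussian vector. Our upper bound is the familiar quantize-and-rerank method \cite{JTDA} with the sphere coverings used in \cite{ICW}, and its analysis is routine. Our contribution is the converse, which allows a joint index and unlimited adaptivity.

\subsection{Our Contributions and Results}
An \emph{$(S,t)$-algorithm} first computes an arbitrary $S$-bit index of the cache. It then receives a query $q$ and makes at most $t$ adaptive \emph{probes}. Probing token $i$ returns the exact score $q^Tk_i$. Reading the index, reading the values and all computation are free (Definition~\ref{def:model}). This is the score-access model of \cite{HO}, with an index and adaptivity added.

\begin{theorem}[Worst case]\label{thm:worst}
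Fix $\eta\in(0,1)$. Suppose that on every input with $n$ tokens, an $(S,t)$-algorithm outputs a $(1\pm\eta)$-approximation of attention with probability at least $9/10$. Then, for all large $n$:
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item If $d\ge C\log^2 n$, where $C$ is a universal constant, then $t=\Omega(n)$ or $S=\Omega(nd/\log n)$.
\item For every $\delta>0$ there is $C_\delta$ such that, if $d\ge C_\delta\log n$, then $t=\Omega_\delta(n/\log n)$ or $S\ge n^{1-\delta}$.
\end{enumerate}
This holds even for keys in $\{0,\pm1\}^d$, values in $\{0,1\}^d$, and queries with integer entries of size $O(\log^2 n)$.
\end{theorem}

In the \emph{Gaussian model}, the keys are independent $N(0,I_d)$ vectors and the query is uniform on a sphere centered at the origin. Keys, values and query are mutually independent. The \emph{top key} is the one that maximizes $q^Tk_i$.

\begin{theorem}[The exact tradeoff]\label{thm:gauss}
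Fix $b\ge0$ and $\alpha\in(0,1)$, and let $d\ge\ln^{10}n$. In the Gaussian model, the optimal probability with which a $(bnd,n^\alpha)$-algorithm identifies the top key converges, as $n\to\infty$, to
\[
\min\left\{1,\ \frac{b}{\log_4(1/\alpha)}\right\}.
\]
It is attained by quantizing keys individually and making all probes in one round.
\end{theorem}

To succeed with probability $1-o(1)$, an index of one bit per coordinate thus needs $n^{1/4+o(1)}$ probes, and one of two bits needs $n^{1/16+o(1)}$. An index of $o(nd)$ bits needs $n^{1-o(1)}$ probes for any constant success probability. This covers every proximity graph of degree $o(d/\log n)$, under every search rule that accesses the keys through their scores.

The tradeoff carries over to the attention output, with a phase transition in the norm of the query.

\begin{theorem}[Average-case attention]\label{thm:attn}
In the Gaussian model, let $\ln^{10}n\le d\le n^{O(1)}$, let the values be independent and uniform in $\{1,2\}^d$, and let $\|q\|_2=\beta\sqrt{2\ln n}$. Fix $\beta>0$, $b\ge 0$ and $\alpha\in(0,1)$.
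\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item If $\beta<1$, a $(0,0)$-algorithm gives a $(1\pm o(1))$-approximation with probability $1-o(1)$.
\item If $\beta>1$ and $\alpha>4^{-b}$, some $(bnd,n^\alpha)$-algorithm does so.
\item If $\beta>1$, then for every $\varepsilon>0$ there is a constant $\eta>0$ such that every $(bnd,n^\alpha)$-algorithm gives a $(1\pm\eta)$-approximation with probability at most $b/\log_4(1/\alpha)+\varepsilon+o(1)$. In particular, the conclusion of (b) fails when $\alpha<4^{-b}$.
\end{enumerate}
\end{theorem}

\paragraph{Techniques}
The usual proof of a product tradeoff runs many queries and reveals everything they probe. It stops once the whole input has been revealed. We instead arrange the coordinates in $g$ groups of $m$ columns, and let a query select one column from each group. We pick a random query and, one group at a time, replace the group by $m$ conditionally independent copies of the selected column. Afterwards all $m^g$ queries behave like the chosen one, so revealing a single row answers the next probe of all of them. The replacement does not increase relative entropy on average, so it can be repeated for every probe.

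Conditional copying is the basis of the copy lemma \cite{ZY} and of Cauchy--Schwarz and H\"older arguments for box norms \cite{BNS,Gowers,Hatami}. Removing one round at a time is round elimination \cite{MNSW}. The new observation is that the two combine without loss when the number of copies equals the number of columns. Theorem~\ref{thm:worst} then follows from a short inequality in the spirit of the cut-and-paste bounds for multiparty \textsc{And} \cite{BJKS,Jayram}. Theorem~\ref{thm:gauss} also needs a regularization step, related to pinning \cite{RT} and presampling \cite{CDGS}.

\section{Preliminaries}
\subsection{Attention and Adaptive Algorithms}
For keys $k_1,\dots,k_n$, values $v_1,\dots,v_n$ and a query $q$, all in $\R^d$, let
\[
\Attn(q,K,V)=\sum_{i=1}^n p_iv_i,\qquad p_i=\frac{e^{q^Tk_i}}{\sum_{l} e^{q^Tk_l}}.
\]
As in \cite{HO}, $\widehat Z$ is a $(1\pm\eta)$-approximation of $Z$ if $|\widehat Z_j-Z_j|\le\eta Z_j$ for all $j$.

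\begin{definition}\label{def:model}
An $(S,t)$-algorithm has two phases, which share a random string. The first maps $(K,V)$ to an index $\sigma$ of at most $S$ bits, that is, one of at most $2^S$ strings. The second receives $\sigma$, $q$ and $V$. It makes at most $t$ probes and produces an output. A probe names a token $i$, as a function of everything seen so far, and returns $q^Tk_i$. All maps are arbitrary measurable functions.
\end{definition}

Consider a streaming decoder that carries $S$ bits between steps and otherwise sees past keys only through the scores of the current query. Each of its steps is an $(S,t)$-algorithm, with the carried state as the index. The model does not cover algorithms that fetch a key and compute other functions of it, so our results are not general cell-probe lower bounds.

\subsection{Relative Entropy}
Let $\gamma$ be either the uniform distribution on $\{\pm1\}$ or the standard Gaussian. We also write $\gamma$ for its products. Information is measured in nats, and random variables take values in standard Borel spaces. Define
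\[
\Delta(U\mid Z)=\E_Z\, D\big(\law(U\mid Z)\,\|\,\gamma\big),
\]
where the set of coordinates of $U$ may depend on $Z$. We use the standard identities
\begin{align}
\Delta(U,U'\mid Z)&=\Delta(U\mid Z)+\Delta(U'\mid U,Z),\label{eq:chain}\\
\Delta(U\mid Z,Z')&=\Delta(U\mid Z)+I(U;Z'\mid Z).\label{eq:cond}
\end{align}
They imply superadditivity,
\begin{align}
\Delta(U_1,\dots,U_m\mid Z)\ge\sum_{c=1}^m\Delta(U_c\mid Z),\label{eq:super}
\end{align}
with equality when the $U_c$ are independent given $Z$. We also use the Donsker--Varadhan inequality and its consequence for an event $\mathcal D$:
\begin{align}
\E_\nu f\le D(\nu\|\gamma)+\ln\E_\gamma e^f,\qquad
\nu(\mathcal D)\le\frac{D(\nu\|\gamma)+\ln2}{\ln(1/\gamma(\mathcal D))}.\label{eq:dv}
\end{align}

\subsection{Two Geometric Facts}
\begin{lemma}[Hypercontractivity \cite{Nelson}]\label{lem:hyper}
Let $X,X'\in\R^n$ be jointly Gaussian standard vectors with cross-covariance $rI_n$. For every measurable set $B$,
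$\Pr[X\in B,\,X'\in B]\le\gamma(B)^{2/(1+|r|)}$.
\end{lemma}

\begin{lemma}[Sphere covering; see {\cite[Lemma 2]{ICW}}]\label{lem:cover}
Fix $b>0$ and $0<\rho<\sqrt{1-4^{-b}}$. For large $d$, there is a set of at most $2^{\lfloor bd\rfloor}$ unit vectors in $\R^d$ such that every unit vector has inner product at least $\rho$ with one of them.
\end{lemma}

\section{Adaptive Probes Can Be Eliminated Without Loss}\label{sec:elim}
An \emph{array} has entries $A_{ijc}$, indexed by a row $i\in[n]$, a group $j\in[g]$ and a column $c\in[m]$ of that group. A \emph{selector} $\omega\in[m]^g$ extracts the $n\times g$ matrix
\[
A[\omega]_{ij}=A_{ij\omega_j}.
\]
Rows will correspond to keys and selectors to queries.

\begin{lemma}[Symmetrization]\label{lem:sym}
Let $B$ be a random array whose set of rows is determined by a random variable $Z$. Let $a\in[m]^g$ be uniform and independent of $(B,Z)$. There is a random array $B'$ on the same rows, jointly distributed with $(Z,a)$, such that:
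\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item for every $\omega\in[m]^g$, we have $\law(B'[\omega]\mid Z,a)=\law(B[a]\mid Z,a)$;
\item $\Delta(B'\mid Z,a)\le\Delta(B\mid Z)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $B^0=B$ and $Z_j=(Z,a_1,\dots,a_j)$. We construct $B^j$ from $B^{j-1}$. Let $U_1,\dots,U_m$ be the columns in group $j$ of $B^{j-1}$, and let $O$ denote its other groups. Keep $O$, and replace group $j$ by $m$ independent samples from $\law(U_{a_j}\mid O,Z_j)$.

The variable $a_j$ is uniform and independent of $(B^{j-1},Z_{j-1})$. By \eqref{eq:chain} and \eqref{eq:super},
\begin{align*}
\Delta(B^j\mid Z_j)
&=\Delta(O\mid Z_{j-1})+m\cdot\frac1m\sum_{c=1}^m\Delta(U_c\mid O,Z_{j-1})\\
&\le\Delta(O\mid Z_{j-1})+\Delta(U_1,\dots,U_m\mid O,Z_{j-1})
=\Delta(B^{j-1}\mid Z_{j-1}).
\end{align*}
So $B'=B^g$ satisfies (ii).

Given $Z_j$, each new column has the same joint law with $O$ as $U_{a_j}$ has. Hence $B^j[\omega]$ has the same conditional law as $B^{j-1}[\omega']$, where $\omega'$ is $\omega$ with its $j$-th entry replaced by $a_j$. This remains true given $Z_g$, because $a_{j+1},\dots,a_g$ have not yet been used. Applying it for $j=g,g-1,\dots,1$ proves (i).
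\end{proof}

We use the lemma to measure what an algorithm knows about the columns selected by one query. Let $Y$ be an $n\times g$ matrix with independent entries of law $\gamma$.

\begin{definition}[Views and their cost]
A \emph{view} is a random variable $W$, jointly distributed with $Y$, together with a set $F=F(W)\subseteq[n]$ of \emph{exposed} rows, such that $(Y_i)_{i\in F}$ is a function of $W$. A view $W'$ \emph{refines} $W$ if $W$ is a function of $W'$ and $F\subseteq F'$.

An \emph{array for $W$} is a random array $A$, jointly distributed with $W$, such that $(W,A[\omega])$ has the law of $(W,Y)$ when $\omega$ is uniform and independent of $(W,A)$. Its \emph{price} is $\Delta(A_{[n]\setminus F}\mid W)$. We let $\cost(W)$ be the infimum of these prices.
\end{definition}

Only the joint law of $(W,Y)$ matters in this definition. In particular, an array for $W$ need not be the actual key matrix. Appending independent randomness to a view does not increase its cost.

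\begin{lemma}[The index]\label{lem:index}
Let $A^*$ have independent entries of law $\gamma$, let $\xi$ be independent of $A^*$, and let $\sigma$ be an $S$-bit function of $(A^*,\xi)$. Let $a$ be an independent uniform selector and put $Y=A^*[a]$. The view $W_{\rm in}=(\xi,\sigma,a)$, with no exposed rows, has cost at most $S\ln2$.
\end{lemma}
\begin{proof}
By \eqref{eq:cond}, $\Delta(A^*\mid\xi,\sigma)=I(A^*;\sigma\mid\xi)\le S\ln2$. Apply Lemma~\ref{lem:sym} with $B=A^*$ and $Z=(\xi,\sigma)$.
\end{proof}

\begin{theorem}[Lossless round elimination]\label{thm:elim}
Let $W$ be a view and let $i=i(W)$ be a row. The view $W'=(W,Y_i)$, with $F'=F\cup\{i\}$, satisfies $\cost(W')\le\cost(W)$. Consequently, exposing any number of adaptively chosen rows does not increase the cost.
\end{theorem}
\begin{proof}
Let $A$ be an array for $W$. Put $Z=(W,A_i)$, where $A_i$ consists of all $gm$ entries of row $i$, and put $B=A_{[n]\setminus F'}$. Then $\Delta(B\mid Z)$ is at most the price of $A$. When $i\notin F$, this follows from \eqref{eq:chain}. When $i\in F$, the row $A_i$ is already determined by $W$.

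Take $a$ and $B'$ from Lemma~\ref{lem:sym}, and realize $Y$ as $A[a]$. Then $(W,Y)$ has the right law, and $W'$ is a function of $(Z,a)$. Extend $B'$ to all rows by setting $B'_{ljc}=Y_{lj}$ for $l\in F'$. By (i), this is an array for $W'$. By \eqref{eq:cond} and (ii), its price is
\[
\Delta(B'_{[n]\setminus F'}\mid W')\le\Delta(B'_{[n]\setminus F'}\mid Z,a)\le\Delta(B\mid Z).\qedhere
\]
\end{proof}

Thus, given everything the algorithm has seen, $Y$ is a random selection from an array whose unexposed rows have relative entropy essentially at most $S\ln2$ on average. Given that array, the $g$ columns of $Y$ are independent.

\section{Sublinearly Many Scores Require a Nearly Linear Index}
\begin{proof}[Proof of Theorem~\ref{thm:worst}]
We use $n+1$ tokens, which does not affect the bounds. Let $g=\lceil\log_2(10n)\rceil$, and let $m\ge2$ satisfy $gm+1\le d$.

\paragraph{The instance}
Draw a uniform $\pm1$ array $A^*$ and a uniform selector $a$, and put $Y=A^*[a]$. Index the first $gm$ coordinates by pairs $(j,c)$. For $i\le n$, let $k_i$ be row $i$ of $A^*$ padded with zeros, and let $v_i$ be the all-ones vector. The last token has key $e_{gm+1}$ and value $0$. The query is
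\[
q=\lambda\Big(\sum_{j=1}^g e_{(j,a_j)}+(g-1)e_{gm+1}\Big),\qquad\lambda=\Big\lceil\ln\frac{4n}{1-\eta}\Big\rceil .
\]
Token $i\le n$ has score $\lambda\sum_jY_{ij}$, and the last token has score $\lambda(g-1)$.

Call a row of $Y$ a \emph{hit} if all its entries are $+1$. If there is a hit, every output coordinate is at least $1/2$. Otherwise, every output coordinate is at most $ne^{-\lambda}\le(1-\eta)/4$. A $(1\pm\eta)$-approximation distinguishes these cases. So we can decide whether there is a hit, with error at most $1/10$ for each fixed $(A^*,a)$.

Let $N$ be the number of hits, let $\mu=\E N=n2^{-g}\le1/10$, and let $\mathcal E$ be the event that the decision is ``no hit.'' Then
\begin{align}
\Pr[\mathcal E]\ge0.9(1-\mu)\ge0.81,\qquad\E[N\one_{\mathcal E}]\le\mu/10.\label{eq:correct}
\end{align}
Start from the view of Lemma~\ref{lem:index}, with $\xi$ the random string, and expose the rows that the algorithm probes. The resulting view $W$ determines $\mathcal E$ and has $|F|\le t$. By Theorem~\ref{thm:elim}, $\cost(W)\le S\ln2$. Let $A$ be an array for $W$. Since \eqref{eq:correct} depends only on the law of $(W,Y)$, we may take $Y=A[\omega]$.

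\paragraph{Part (a)}
Let $m=\lfloor(d-1)/g\rfloor$, and choose $C$ so that $m\ge28g$. Put $x_{ij}=\frac1m\sum_cA_{ijc}$, and let $N^-$ count the rows of $Y$ whose entries are all $-1$. Given $(W,A)$, row $i$ is counted by $N+N^-$ with probability
\[
2^{-g}\Big(\prod_j(1+x_{ij})+\prod_j(1-x_{ij})\Big)\ge2^{1-g}\sqrt{\prod_j(1-x_{ij}^2)}\ge2^{1-g}\Big(1-\sum_jx_{ij}^2\Big).
\]
Let $\varepsilon=\frac1n\E\sum_{i\notin F}\sum_jx_{ij}^2$. We sum over the unexposed rows and use \eqref{eq:correct} and $\E N^-=\mu$:
\[
1.1\mu\ge\E[(N+N^-)\one_{\mathcal E}]\ge2\mu\,(0.81-t/n-\varepsilon).
\]
Hence $t/n+\varepsilon\ge0.26$.

Under $\gamma$, the variable $\sqrt m\,x_{ij}$ is $1$-subgaussian, so $\E_\gamma e^{mx_{ij}^2/4}\le\sqrt2$. Applying \eqref{eq:dv} conditionally on $W$ shows that $mn\varepsilon/4$ is at most the price of $A$ plus $ng\ln\sqrt2$. For an array of nearly optimal price, this gives
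\[
\varepsilon\le\frac{3S}{nm}+\frac{1.4g}{m}\le\frac{3S}{nm}+0.05 .
\]
Therefore $t/n+3S/(nm)\ge0.21$. It follows that $t\ge n/10$ or $S\ge nm/30$.

\paragraph{Part (b)}
Choose a constant $m=m(\delta)$ such that $(1-2^{-m})^g\ge n^{-\delta/2}$ for large $n$. Then $gm+1\le C_\delta\log n$. Replace the decision by the majority of $r=O_\delta(\log n)$ independent runs, so that its error is at most $m^{-g}/2$. Define $\mathcal E$, $W$ and $A$ for this $(rS,rt)$-algorithm, with $A$ of price at most $rS+1$. Suppose that $rt\le n/2$ and $S=O(n^{1-\delta})$.

Call a row of $A$ \emph{live} if each of its groups contains a $+1$. Under $\gamma$, the probability that no unexposed row is live is at most $\exp(-n^{1-\delta/2}/2)$. By \eqref{eq:dv}, the actual probability is at most $2(rS+2)/n^{1-\delta/2}=o(1)$. If some row is live, then $A[\omega]$ has a hit with probability at least $m^{-g}$. So the decision errs with probability at least $(0.81-o(1))m^{-g}$, a contradiction.
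\end{proof}

\begin{remark}
The proof allows a probe to return every coordinate of $k_i$ in the support of $q$, which is more than the score.
\end{remark}

\section{The Average Case: An Exact Tradeoff}
The upper bound of Theorem~\ref{thm:gauss} is proved in Appendix~\ref{app:upper}, and Theorem~\ref{thm:attn} in Appendix~\ref{app:attn}. Here we prove the lower bound. An algorithm can probe the token that it outputs, so the following statement suffices.

\begin{theorem}\label{thm:converse}
Fix $b\ge0$ and $\alpha\in(0,1)$, and let $d\ge\ln^{10}n$. In the Gaussian model, a $(bnd,t)$-algorithm with $t\le2n^\alpha$ probes the top key with probability at most $b/\log_4(1/\alpha)+o(1)$.
\end{theorem}

Theorem~\ref{thm:elim} bounds the total relative entropy of the array. That alone is not enough here, because the relative entropy could be concentrated on the few rows that are likely to score highly. To prevent this, we choose the signs of the query last. Before choosing them, we reveal everything that can be revealed cheaply. We then show that the probes cannot teach the algorithm much more about the promising rows that it leaves unprobed.

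Fix constants $R$ and $\delta>0$ such that
\[
0<R<\tfrac12\ln(1/\alpha),\qquad\rho^2:=1-e^{-2R},\qquad\rho^2+\delta<1-\alpha .
\]
We bound the success probability by $b\ln2/R+o(1)$. Letting $R\uparrow\frac12\ln(1/\alpha)$ then proves the theorem. Implicit constants may depend on $b,\alpha,R,\delta$. Set
\[
g=\lceil\ln^3n\rceil,\quad m=\lfloor d/g\rfloor,\quad\theta^2=2\ln n-\tfrac32\ln\ln n,\quad\tau=\theta/\sqrt g,\quad\Gamma=n^{\rho^2+\delta}.
\]
Then $gm=(1-o(1))d$ and $\tau=O(1/\ln n)$.

\subsection{Placing a random query in a grid}
Draw a Haar-random orthonormal basis of $\R^d$, and label $gm$ of its vectors $f_{jc}$. Put $A^*_{ijc}=k_i^Tf_{jc}$. Let $\xi$ consist of the basis, the remaining coordinates of the keys, the values and the algorithm's random string. Then $A^*$ is a standard Gaussian array independent of $\xi$.

Draw $a\in[m]^g$ and $u\in\{\pm1\}^g$ uniformly and independently. The vector $g^{-1/2}\sum_ju_jf_{ja_j}$ is uniform on the unit sphere and independent of the cache, so we use it as the direction of $q$. With $Y=A^*[a]$, the normalized scores are
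\[
X_i=\frac{q^Tk_i}{\|q\|_2}=\frac1{\sqrt g}\sum_ju_jY_{ij}.
\]
Let $W_{\rm in}$ be the view of Lemma~\ref{lem:index}. The set $P$ of probed rows and the index $i^*$ of the top key are functions of $(W_{\rm in},Y,u)$. From now on, only the law of these three variables matters.

For $s\in\{\pm1\}$, define
\[
\varphi_s(y)=e^{s\tau y-\tau^2/2},\qquad L_i=\prod_j\varphi_{u_j}(Y_{ij})=e^{\theta X_i-\theta^2/2}.
\]

\subsection{Regularizing the index}
Define the \emph{energy} and the \emph{potential} of a view by
\begin{align*}
\En(W)&=\sum_{i,j,s}\Var\big(\E[\varphi_s(Y_{ij})\mid W]\big),\\
\Psi(W)&=\cost(W)+d\ln n\cdot\E|F|-\frac d{\ln^2n}\En(W).
\end{align*}
We have $0\le\En(W)\le2ng(e^{\tau^2}-1)=O(n\ln n)$, so $\Psi$ is bounded below. Among all refinements of $W_{\rm in}$, choose $W_0$ whose potential is within $1$ of the infimum. Let $F_0$ be its exposed set. We take $u$ independent of $(W_0,Y)$.

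Comparing $W_0$ with $W_{\rm in}$ gives
\begin{align}
\cost(W_0)\le(b\ln2+o(1))\,nd,\qquad\E|F_0|=o(n).\label{eq:start}
\end{align}
Comparing it with any refinement $W$ of $W_0$ gives
\begin{align}
\En(W)-\En(W_0)\le\frac{\ln^2n}d\big(\cost(W)-\cost(W_0)+1\big)+\ln^3n\cdot\E|F\setminus F_0|.\label{eq:stable}
\end{align}

Write $\E_0$ for expectation given $W_0$. Call row $i$ \emph{good} if $i\notin F_0$ and
\begin{align}
\frac1g\sum_jD\big(\law(Y_{ij}\mid W_0)\,\|\,\gamma\big)\le R,\qquad
\Big|\frac1g\sum_j\E_0Y_{ij}^2-1\Big|\le\frac1{\ln n},\qquad
\sum_j\E_0e^{2|Y_{ij}|}\le g\ln n.\label{eq:good}
\end{align}
The set $\mathcal G$ of good rows is a function of $W_0$.

\begin{lemma}\label{lem:bad}
$\Pr[i^*\notin\mathcal G]\le b\ln2/R+o(1)$.
\end{lemma}
\begin{proof}
Let $A$ be an array for $W_0$. Then $\law(Y_{ij}\mid W_0)$ is the average over $c$ of $\law(A_{ijc}\mid W_0)$. Convexity of relative entropy and \eqref{eq:super} give
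\[
\E\sum_{i\notin F_0}\sum_jD\big(\law(Y_{ij}\mid W_0)\,\|\,\gamma\big)\le\cost(W_0)/m .
\]
By \eqref{eq:start}, the expected number of unexposed rows that fail the first condition in \eqref{eq:good} is at most $(b\ln2/R+o(1))n$. A row fails the second with probability at most $2\ln^2n/g$, by Chebyshev's inequality. It fails the third with probability $O(1/\ln n)$, by Markov's inequality. Thus $n-\E|\mathcal G|\le(b\ln2/R+o(1))n$.

It remains to show that $i^*$ is nearly uniform given $(W_0,Y)$. Let $\pi_i=\Pr[i^*=i\mid Y]$, which equals $\Pr[i^*=i\mid W_0,Y]$. Two sign vectors $u,u'$ give score vectors with correlation $r=u^Tu'/g$. Apply Lemma~\ref{lem:hyper} to the set of vectors whose largest coordinate is the $i$-th, which has measure $1/n$. For independent uniform $u,u'$, we get
\[
n\sum_i\E\pi_i^2\le\E\,n^{2-2/(1+|r|)}\le\E\,n^{2|r|}=1+o(1),
\]
because $\sqrt g\,r$ is $1$-subgaussian and $\ln n=o(\sqrt g)$. By Cauchy--Schwarz, $\E\sum_i|\pi_i-1/n|=o(1)$. The lemma follows from $\Pr[i^*\notin\mathcal G]=\E\sum_{i\notin\mathcal G}\pi_i$.
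\end{proof}

Next we introduce a prediction of $L_i$ that is available before any probe is made:
\[
\mu_{ij}^s=\E_0\varphi_s(Y_{ij}),\qquad G_i=\prod_j\mu_{ij}^{u_j}.
\]
The following lemma says that the predictions account for almost all the weight of the good rows, and that little of this weight comes from predictions above $\Gamma$. We write $\E_u$ for the average over $u$ alone.

\begin{lemma}\label{lem:predict}
For large $n$, every good row satisfies
\[
\mu_{ij}^s\ge\tfrac12\ \text{ for all }j,s,\qquad\E_uG_i\le e^5,\qquad\E_u\big[G_i\one\{G_i>\Gamma\}\big]=O(1/\ln n).
\]
Moreover, $\E\sum_{i\in\mathcal G}(L_i-G_i)\le n/\ln n$.
\end{lemma}
The proof is a Taylor expansion and is given in Appendix~\ref{app:predict}.

\subsection{The unprobed rows keep almost all the weight}
\begin{lemma}\label{lem:probed}
$\E\sum_{i\in\mathcal G\cap P}L_i=O(n/\ln n)$.
\end{lemma}
\begin{proof}
Append $u$ to $W_0$, and expose the probed rows in order. Call the result $W_1$. Its exposed set is $F_0\cup P$. By Theorem~\ref{thm:elim}, it has an array $A$ of price at most $\cost(W_0)+1$. Realize $Y$ as $A[\omega]$, and put
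\[
M_{ij}=\frac1m\sum_c\varphi_{u_j}(A_{ijc}),\qquad\mu_{ij}=\mu_{ij}^{u_j}.
\]
The coordinates of $\omega$ are independent, so
\begin{align}
\E[L_i\mid W_1,A]=\prod_jM_{ij}.\label{eq:product}
\end{align}
Let $\mathcal C=\{i\in\mathcal G\setminus P:G_i\le\Gamma\}$, a function of $W_1$. We show that on $\mathcal C$, the average $M_{ij}$ is rarely much smaller than $\mu_{ij}$. Otherwise, revealing where this happens would violate \eqref{eq:stable}.

Using fresh randomness, form $\mathcal C'\subseteq\mathcal C$ by keeping row $i$ with probability $G_i/\Gamma$. By Lemma~\ref{lem:predict},
\[
\E|\mathcal C'|\le H:=e^5n/\Gamma .
\]
Our choice of $\delta$ ensures that $t\le Hn^{-\Omega(1)}$. Let $W_2$ consist of $W_1$, the set $\mathcal C'$, and the bits $\chi_{ij}=\one\{M_{ij}<\mu_{ij}\}$ for $i\in\mathcal C'$ and $j\in[g]$. It has the same exposed rows as $W_1$.

Since $\omega$ is independent of $(W_2,A)$, the array $A$ is also an array for $W_2$. The set $\mathcal C'$ is independent of $A$ given $W_1$, and the bits have conditional entropy at most $gH$. So \eqref{eq:cond} gives $\cost(W_2)\le\cost(W_0)+1+gH$. By \eqref{eq:stable} and $d\ge\ln^{10}n$,
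\[
\En(W_2)-\En(W_0)\le\frac{\ln^2n}d(gH+2)+t\ln^3n=O\Big(\frac H{\ln^5n}\Big).
\]
By orthogonality of martingale increments, the left side equals
\[
\sum_{i,j,s}\E\big(\E[\varphi_s(Y_{ij})\mid W_2]-\mu_{ij}^s\big)^2 .
\]
Also $\E[M_{ij}\mid W_2]=\E[\varphi_{u_j}(Y_{ij})\mid W_2]$. Cauchy--Schwarz now yields
\begin{align}
\E\sum_{i\in\mathcal C'}\sum_j(\mu_{ij}-M_{ij})_+
&=\E\sum_{i\in\mathcal C'}\sum_j\chi_{ij}\big(\mu_{ij}-\E[M_{ij}\mid W_2]\big)\notag\\
&\le\sqrt{gH\,\big(\En(W_2)-\En(W_0)\big)}=O(H/\ln n).\label{eq:dev}
\end{align}

For nonnegative numbers $z_j$, we have $\prod_jz_j\ge1-\sum_j(1-z_j)_+$. Apply this with $z_j=M_{ij}/\mu_{ij}$, and recall that $\mu_{ij}\ge1/2$ on good rows. By \eqref{eq:product}, the sampling rule for $\mathcal C'$, and \eqref{eq:dev},
\[
\E\sum_{i\in\mathcal C}L_i\ge\E\sum_{i\in\mathcal C}G_i-2\Gamma\,\E\sum_{i\in\mathcal C'}\sum_j(\mu_{ij}-M_{ij})_+\ge\E\sum_{i\in\mathcal C}G_i-O(n/\ln n).
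\]
A good row outside $\mathcal C$ either has $G_i>\Gamma$, or is one of at most $t$ probed rows with $G_i\le\Gamma$. Since $t\Gamma\le n^{1-\Omega(1)}$, Lemma~\ref{lem:predict} gives
\[
\E\sum_{i\in\mathcal C}G_i\ge\E\sum_{i\in\mathcal G}G_i-O(n/\ln n)\ge\E\sum_{i\in\mathcal G}L_i-O(n/\ln n).
\]
Hence $\E\sum_{i\in\mathcal G\setminus\mathcal C}L_i=O(n/\ln n)$. The lemma follows because $\mathcal G\cap P\subseteq\mathcal G\setminus\mathcal C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
We have $ne^{-\theta^2/2}=\ln^{3/4}n$. The $X_i$ are independent standard Gaussians and $n\Pr[X_1\ge\theta]=\Theta(\ln^{1/4}n)$, so $X_{i^*}\ge\theta$ with probability $1-o(1)$. Also $\one\{X_i\ge\theta\}\le e^{-\theta^2/2}L_i$. By Lemmas~\ref{lem:bad} and~\ref{lem:probed},
\[
\Pr[i^*\in P]\le\Pr[i^*\notin\mathcal G]+o(1)+e^{-\theta^2/2}\,\E\sum_{i\in\mathcal G\cap P}L_i\le\frac{b\ln2}R+o(1)+O(\ln^{-1/4}n).\qedhere
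\]
\end{proof}

\section{Conclusion}
For decoders that access keys through an index and through scores, the linear lower bound of Haris and Onak survives unlimited adaptivity, up to an index of order $nd/\log n$ bits when $d\ge C\log^2n$. On Gaussian keys with $d\ge\ln^{10}n$, one round of reranking achieves the optimal exponent. Three questions remain open.
\begin{enumerate}[itemsep=2pt]
\item Does Theorem~\ref{thm:gauss} hold when a probe returns the entire key? Our symmetrization needs the answer to a probe to depend only on the columns that the query selects.
\item Can the index size in Theorem~\ref{thm:worst}(a) be raised to $\Omega(nd)$?
\item We have not optimized the condition $d\ge\ln^{10}n$. Does the exact tradeoff hold for all $d=\omega(\log n)$?
\end{enumerate}

\appendix

\section{Proof of Lemma~\ref{lem:predict}}\label{app:predict}
Fix a value of $W_0$ and a good row, and drop the index $i$. Let
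\[
y_j=\E_0Y_j,\qquad T_j=\E_0e^{2|Y_j|},\qquad\nu=\frac1g\sum_j\E_0Y_j^2 .
\]
All estimates below are uniform over good rows.

\paragraph{The conditional means}
Jensen's inequality gives $e^{2|y_j|}\le T_j\le g\ln n$. So $\tau|y_j|=o(1)$, and $\mu_j^s\ge\exp(-\tau|y_j|-\tau^2/2)\ge1/2$.

The Gaussian maximizes entropy for a given variance. Hence a law with mean $y$ and second moment $w$ has relative entropy at least $\frac12(w-1-\ln(w-y^2))$ with respect to $\gamma$. Averaging over $j$ and using concavity of the logarithm, we get $2R\ge\nu-1-\ln(\nu-\|y\|_2^2/g)$. Therefore
\begin{align}
\|y\|_2^2/g\le\nu-e^{\nu-1-2R}=\rho^2+o(1).\label{eq:rd}
\end{align}

\paragraph{The mean of $G$}
Write $\mu_j^s=h_j(1+sz_j)$, where
\[
h_j=e^{-\tau^2/2}\,\E_0\cosh(\tau Y_j),\qquad z_j=\frac{\E_0\sinh(\tau Y_j)}{\E_0\cosh(\tau Y_j)} .
\]
Then $\E_uG=\prod_jh_j$. For $\tau\le1$, the power series give
\[
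\cosh(\tau x)\le1+\tau^2x^2/2+\tau^4e^{|x|},\qquad|\sinh(\tau x)-\tau x|\le\tau^3e^{|x|}.
\]
By the first inequality and \eqref{eq:good},
\[
\ln\prod_jh_j\le\frac{\theta^2(\nu-1)}2+\tau^4\sum_jT_j\le1+\frac{\theta^4\ln n}g\le5 .
\]

\paragraph{The tail of $G$}
The second inequality gives $|z_j|\le\tau|y_j|+\tau^3\sqrt{T_j}$. Since $\tau^3\sqrt{g\ln n}=o(1)$, we have $\max_j|z_j|=o(1)$. By \eqref{eq:rd}, we also have $\|z\|_2^2\le(2\rho^2+o(1))\ln n$.

Let $\widetilde{\Pr}$ be the law under which the $u_j$ are independent and $\widetilde{\Pr}[u_j=s]=(1+sz_j)/2$. Then
\[
\E_u\big[G\one\{G>\Gamma\}\big]=\Big(\prod_jh_j\Big)\widetilde{\Pr}[G>\Gamma]\le e^5\,\widetilde{\Pr}\Big[\sum_j\ln(1+u_jz_j)>\ln\Gamma-5\Big].
\]
Under $\widetilde{\Pr}$, the $j$-th term has mean $z_j^2/2+O(z_j^4)$ and variance $O(z_j^2)$. So the sum has mean at most $(\rho^2+o(1))\ln n$ and variance $O(\ln n)$. As $\ln\Gamma=(\rho^2+\delta)\ln n$, Chebyshev's inequality bounds the probability by $O(1/\ln n)$.

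\paragraph{Comparing $L$ with $G$}
Let $Q=\sum_j\ln\cosh(\tau Y_j)-\theta^2/2$. Then $\E_uL=e^Q$ and $\E e^Q=1$. By Jensen's inequality, $\E_uG=\prod_jh_j\ge e^{\E_0Q}\ge1+\E_0Q$. Goodness is determined by $W_0$, and $e^Q-1-Q\ge0$. Hence
\[
\E\big[\one\{i\in\mathcal G\}(L-G)\big]\le\E[e^Q-1-Q]=-\E Q\le\frac{\theta^4}{4g}\le\frac1{\ln n},
\]
where we used $\ln\cosh x\ge x^2/2-x^4/12$. Summing over the rows finishes the proof.\qed

\section{The Upper Bound of Theorem~\ref{thm:gauss}}\label{app:upper}
Write $\ell=\sqrt{2\ln n}$ and $X_i=q^Tk_i/\|q\|_2$. With probability $1-o(1)$, we have $\max_iX_i=(1+o(1))\ell$.

\begin{lemma}\label{lem:list}
Fix $b'>\log_4(1/\alpha)$, and let $d=\omega(\log n)$. There are $\varepsilon>0$ and an encoding of each key in at most $b'd$ bits with the following property in the Gaussian model. From $q$ and the encodings of any fixed set of keys, one can compute a list of at most $n^\alpha$ tokens. With probability $1-o(1)$, the list contains every encoded token with $X_i\ge(1-\varepsilon)\ell$.
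\end{lemma}
\begin{proof}
Choose $0<\delta<\rho<\sqrt{1-4^{-b'}}$ with $(\rho-\delta)^2>1-\alpha$, and put $\varepsilon=\delta^2/20$. Using Lemma~\ref{lem:cover}, encode $k_i$ by a unit vector $c_i$ with $c_i^Tk_i\ge\rho\|k_i\|_2$. Give $q$ an independent $\chi_d$-distributed length, obtaining a standard Gaussian vector $h$. List the encoded tokens with $h^Tc_i\ge(\rho-\delta)\ell$. Their expected number is at most $n^{1-(\rho-\delta)^2}=o(n^\alpha)$. So truncating the list at $n^\alpha$ changes it with probability $o(1)$.

Let $X_i'=h^Tk_i/\|k_i\|_2$. By concentration of the norms, with probability $1-o(1)$ we have $X_i=(1+o(1))X_i'$ for all $i$. It therefore suffices to list the encoded tokens with $X_i'\ge(1-2\varepsilon)\ell$. Their expected number is at most $n^{4\varepsilon}$. Given $k_i$ and such a value of $X_i'$, the variable $h^Tc_i$ is Gaussian with variance at most $1$ and mean at least $(\rho-\delta/2)\ell$. So the token is missed with probability at most $n^{-\delta^2/4}$. The expected number of misses is at most $n^{\delta^2/5-\delta^2/4}=o(1)$.
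\end{proof}

Encode the first $\lfloor n\min\{1,b/b'\}\rfloor$ keys, probe the list, and output its best token. The top key is uniformly distributed among the $n$ tokens, so this succeeds with probability at least $\min\{1,b/b'\}-o(1)$. Letting $b'\downarrow\log_4(1/\alpha)$ and combining with Theorem~\ref{thm:converse} proves Theorem~\ref{thm:gauss}.\qed

\section{Proof of Theorem~\ref{thm:attn}}\label{app:attn}
The weights $p_i\propto e^{rX_i}$, with $r=\beta\ell$, are those of the random energy model \cite{Derrida}, whose transition is at $\beta=1$. We include the estimates that we need. Let $\phi$ be the standard Gaussian density. Since $\phi(y)\le\phi(x)e^{-x(y-x)}$ for all $x,y$, every $x<r$ satisfies
\begin{align}
\E\big[e^{r(X_1-x)}\one\{X_1\le x\}\big]\le\frac{\phi(x)}{r-x}.\label{eq:rem}
\end{align}

\paragraph{Part (a)}
With probability $1-o(1)$, at least $n^{1-\beta^2-o(1)}$ tokens have $X_i\ge\beta\ell$. Then $\sum_ie^{rX_i}\ge n^{1+\beta^2-o(1)}$, while the largest term is $n^{2\beta+o(1)}$. Hence $\sum_ip_i^2\le\max_ip_i\le n^{-(1-\beta)^2+o(1)}$. By Hoeffding's inequality and a union bound over the $d\le n^{O(1)}$ coordinates, every coordinate of the attention vector is $3/2+o(1)$. The algorithm outputs the constant vector $3/2$.

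\paragraph{Part (b)}
Apply Lemma~\ref{lem:list} to all keys with $b'=b$, and compute attention over the list. Taking $x=(1-\varepsilon)\ell$ in \eqref{eq:rem} gives
\[
\E\sum_ie^{rX_i}\one\{X_i\le x\}\le n^{2\beta-2(\beta-1)\varepsilon-\varepsilon^2}
\]
for large $n$. The top key alone contributes $n^{2\beta-o(1)}$ to the softmax denominator. So with probability $1-o(1)$, the tokens outside the list have total weight $o(1)$. All value coordinates lie in $[1,2]$, so the result is a $(1\pm o(1))$-approximation.

\paragraph{Part (c)}
We first show that the top key has constant weight. Let $M$ be a constant, and choose $x$ with $n\Pr[X_1\ge x]=M$. Then $x=(1+o(1))\ell$ and $n\phi(x)=O(Mx)$. With probability at least $1-e^{-M}$ we have $X_{i^*}\ge x$, and in that case
\[
1/p_{i^*}\le\sum_i\min\{1,e^{r(X_i-x)}\}.
\]
By \eqref{eq:rem}, the right side has expectation $O_\beta(M)$. Taking $M$ large and using Markov's inequality, we find $\kappa=\kappa(\beta,\varepsilon)>0$ such that $\Pr[p_{i^*}\ge\kappa]\ge1-\varepsilon$ for large $n$.

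Set $\eta=\kappa/20$, and let $\bar v_i=2v_i-3\cdot\one\in\{\pm1\}^d$. With probability $1-o(1)$, we have $|\bar v_i^T\bar v_l|=o(d)$ for all $i\ne l$. If this holds and the output $\widehat Z$ is a $(1\pm\eta)$-approximation, then
\[
\widehat p_i:=\frac{(2\widehat Z-3\cdot\one)^T\bar v_i}d
\qquad\text{satisfies}\qquad|\widehat p_i-p_i|\le4\eta+o(1)\le\kappa/4\quad\text{for all }i.
\]
Then at most $2/\kappa$ tokens have $\widehat p_i\ge3\kappa/4$, and they include $i^*$ whenever $p_{i^*}\ge\kappa$. Extend the algorithm by probing up to $2/\kappa$ such tokens. The extended algorithm makes at most $2n^\alpha$ probes. It probes the top key whenever the approximation is correct, except with probability $\varepsilon+o(1)$. Theorem~\ref{thm:converse} completes the proof.\qed

\end{document}
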